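\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HT}{\hat t_{y\pi}}
\newcommand{\ind}{\mathbf 1}

\title{The fluctuations of Brewer's sampling method:\\ H\'ajek's formula fails by a factor of up to two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Horvitz-Thompson estimator obeys H\'ajek's variance formula under Brewer's method, as it does under rejective and Rao-Sampford sampling. It does not. For inclusion probabilities bounded away from one, we find the correct formula, an explicit one-dimensional integral, and prove a central limit theorem with a consistent variance estimator. For arbitrary inclusion probabilities, we show that the worst ratio of the true variance to H\'ajek's tends to exactly $2$ as $\sum_k\pi_k(1-\pi_k)\to\infty$. We also show that Brewer's method need not be negatively associated, which answers a question of Chauvet and Gerber. It nevertheless satisfies, in every finite population, a Bernstein inequality on the scale of H\'ajek's variance, and it is always at least as efficient as multinomial sampling.
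\end{abstract}

\section{Introduction}

This paper determines how much the Horvitz-Thompson (HT) estimator fluctuates under Brewer's method \citep{bre63,bre75}. The method draws $n$ units one at a time, without rejection, and achieves prescribed inclusion probabilities. For general $n$ its joint inclusion probabilities are impractical to compute, so confidence intervals call for an approximate variance formula. The obvious candidate is the formula $V_H$ of \citet{haj64}. It is asymptotically exact for rejective sampling and for other designs of high entropy, such as Rao-Sampford sampling \citep{ber98}; see also \citet{bredon03}. Brewer's method coincides with Rao-Sampford sampling when $n=2$, and numerical comparisons place its entropy close to the maximum \citep{gra10}. Is $V_H$ its asymptotic variance, and if not, how large can the error be? We know of no earlier mathematical study of this question.

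We show that the asymptotic variance is a different quantity $V_B$, defined in \eqref{VB}, and that $V_H\le V_B\le 2V_H$. The factor $2$ cannot be lowered, even for the estimation of the population size. The limiting coverage of a nominal $95\%$ interval based on H\'ajek's formula can thus be close to $83\%$. We give a variance estimator which restores the nominal level and uses only first-order inclusion probabilities.

The closest earlier work is \citet{chager20}. These authors wrote Brewer's method as a martingale, bounded its increments, and deduced a Hoeffding-type inequality. They left open whether the method is negatively associated (NA). As a by-product of our study, we show that NA fails for every $n\ge3$, because inclusion indicators can be positively correlated. The Bernstein inequalities available for negatively dependent designs \citep{bercle19,adakav25} therefore cannot be invoked on that ground. We prove one directly, with variance factor $4V_H$ and no condition on the inclusion probabilities.

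Our strategy is to study the conditional variances of the martingale used by \citet{chager20}. For pivotal sampling, this type of argument gives a central limit theorem \citep{cha15} and tail bounds \citep{foshar24}. The difficulty here is that a single draw can contribute much more than $V_H/n$ to the variance. We attach a cost to each draw, and show that the total cost is at most $4$ along every path of the algorithm.

Section \ref{sec:prelim} gives the notation and this pathwise bound (Theorem \ref{th:budget}). Section \ref{sec:finite} contains the finite-sample results (Theorems \ref{th:var} and \ref{th:exp}). Section \ref{sec:asy} identifies the asymptotic variance (Theorems \ref{th:formula} and \ref{th:clt}) and compares it with H\'ajek's. Section \ref{sec:conc} lists what remains open, and the proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

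Let $U=\{1,\dots,N\}$, and let the inclusion probabilities $\pi_k\in(0,1)$ sum to an integer $n$. Units with $\pi_k=1$ are set aside beforehand. Write $S$ for the sample and $I_k=\ind\{k\in S\}$. For a variable $y$ with total $t_y$, put $\check y_k=y_k/\pi_k$ and $\HT=\sum_{k\in S}\check y_k$. Let
\[
v_k=\pi_k(1-\pi_k),\qquad d=\sum_{k\in U}v_k,
\]
and, for $\lambda\in[0,1]$,
\begin{equation}\label{mu}
\mu(\lambda)=\frac{\sum_{k\in U}v_k\check y_k/(1-\lambda\pi_k)}{\sum_{k\in U}v_k/(1-\lambda\pi_k)},
\qquad
V(\lambda)=\sum_{k\in U}v_k\{\check y_k-\mu(\lambda)\}^2 .
\end{equation}
H\'ajek's variance is $V_H=V(0)=\min_c\sum_kv_k(\check y_k-c)^2$. We define
\begin{equation}\label{VB}
V_B=\int_0^1V(\lambda)\,\mathrm d\lambda=V_H+d\int_0^1\{\mu(\lambda)-\mu(0)\}^2\,\mathrm d\lambda .
\end{equation}
Put $z_k=\check y_k-\mu(0)$ and $M=\max_k|z_k|$. The sample size being fixed, $\HT-t_y=\sum_kz_k(I_k-\pi_k)$. We assume $V_H>0$, since otherwise $\HT=t_y$.

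\subsection{Martingale representation}

We follow the description of Brewer's method as a splitting method \citep{devtil98,chager20}. Start from $\pi_k(0)=\pi_k$. At step $t=1,\dots,n$, there remain $m_t=n-t+1$ units to draw from $U(t)=U\setminus\{J_1,\dots,J_{t-1}\}$. The next unit $J_t$ equals $k\in U(t)$ with probability proportional to
\[
\frac{\pi_k(t-1)\{m_t-\pi_k(t-1)\}}{1-\pi_k(t-1)}.
\]
Then $\pi_k(t)=1$ for $k\in\{J_1,\dots,J_t\}$, and the other probabilities are rescaled by a common factor so as to sum to $m_t-1$. This factor is less than $1$, and $\pi_k(n)=I_k$. Let $\mathcal F_t=\sigma(J_1,\dots,J_t)$ and $E_t=E(\cdot\mid\mathcal F_t)$.

Since the rescaling is common to all remaining units,
\[
\pi_k(t-1)=\lambda_t\pi_k\quad(k\in U(t)),\qquad\text{where}\quad
\lambda_t=\frac{m_t}{R_t},\quad R_t=\sum_{k\in U(t)}\pi_k,
\]
and $1=\lambda_1>\dots>\lambda_{n+1}=0$. For $k\in U(t)$ put
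\[
p_k=\frac{\pi_k}{R_t},\qquad b_k=\frac{1-m_tp_k}{1-p_k}\in(0,1],\qquad D_t=\sum_{k\in U(t)}\frac{p_k}{b_k}\ge1,
\]
omitting the index $t$ from $p_k$ and $b_k$. Unit $k$ is drawn with probability $p_k/(b_kD_t)$, and
\begin{equation}\label{delta}
\delta_k(t):=\pi_k(t)-\pi_k(t-1)=b_{J_t}\big(\ind\{k=J_t\}-p_k\big),\qquad k\in U(t).
\end{equation}
The other coordinates do not move. For an $\mathcal F_{t-1}$-measurable vector $a$, let
\[
\bar a_t=\sum_{k\in U(t)}p_ka_k,\qquad \xi_t(a)=\sum_{k\in U(t)}a_k\delta_k(t)=b_{J_t}(a_{J_t}-\bar a_t).
\]
Then $\HT-t_y=\sum_t\xi_t(z)$, $E_{t-1}\xi_t(a)=0$, and
\begin{equation}\label{cov}
E_{t-1}\{\xi_t(a)\xi_t(c)\}=\frac1{D_t}\sum_{k\in U(t)}p_kb_k(a_k-\bar a_t)(c_k-\bar c_t).
\end{equation}

We record three further facts. First, by \eqref{delta}, the decrements $\Delta_t=\lambda_t-\lambda_{t+1}$ satisfy
\begin{equation}\label{clock}
\Delta_t=\frac{b_{J_t}}{R_t},\qquad \sum_{t=1}^n\Delta_t=1,\qquad \tau_t:=E_{t-1}\Delta_t=\frac1{R_tD_t}.
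\end{equation}
Second, $w_k(t)=\pi_k\{1-\pi_k(t)\}$ is a non-negative martingale. It starts at $v_k$, vanishes once $k$ is selected, and satisfies
\begin{equation}\label{pb}
p_kb_k=\frac{w_k(t-1)}{R_t-\pi_k},\qquad k\in U(t).
\end{equation}
Third, let $r=\sum_{k\notin S}\pi_k=\sum_{k\in S}(1-\pi_k)$. As $\lambda_t\le1$ and $2r=\sum_k|I_k-\pi_k|$, on every path
\begin{equation}\label{r}
R_t\ge\max(m_t,r),\qquad r\ge d/2 .
\end{equation}

\subsection{A preliminary result}

Let $\beta_t=\sum_{k\in U(t)}p_kb_k$. The cost of draw $t$ is the $\mathcal F_{t-1}$-measurable variable
\[
\omega_t=\frac{\beta_t}{R_t-1}\quad(t<n),\qquad \omega_n=\frac2{R_n}.
\]

\begin{theo}\label{th:budget}
For every $t$ and every $\mathcal F_{t-1}$-measurable vector $a$,
\[
E_{t-1}\{\xi_t(a)^2\}\le\omega_t\sum_{k\in U}w_k(t-1)a_k^2 .
\]
Moreover, $\tau_t\le\omega_t$ and $\sum_{t=1}^n\omega_t\le4$ on every path.
\end{theo}

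\subsection{Assumptions}

The following conditions are needed only in Section \ref{sec:asy}. The second concerns a sequence of populations, whose index we omit.
\begin{itemize}
\item[$(H_1)$] For a fixed $\eta>0$, $\pi_k\le1-\eta$ for all $k\in U$.
\item[$(H_2)$] For each $\epsilon>0$,
$L(\epsilon):=V_H^{-1}\sum_kv_kz_k^2\,\ind\{|z_k|>\epsilon V_H^{1/2}\}\to0$.
\end{itemize}
Assumption $(H_2)$ is the Lindeberg condition used for rejective sampling by \citet{haj64}. It implies $n\to\infty$, because $1\le\epsilon^2n+L(\epsilon)$. No lower bound on the $\pi_k$ or on $n/N$ is required.

\section{Finite-sample inequalities}\label{sec:finite}

An NA design satisfies the Sen-Yates-Grundy conditions $\Cov(I_k,I_l)\le0$ for $k\ne l$. For $n=1$ Brewer's method is a single draw and is NA. For $n=2$ it is Rao-Sampford sampling, which is NA by \citet{brajon12}. These are the only such sample sizes.

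\begin{prop}\label{pr:NA}
For every $n\ge3$ there are inclusion probabilities on $n+2$ units for which Brewer's method has $\Cov(I_1,I_2)>0$. For $n=3$, one may take $(0.99,\,0.99,\,0.34,\,0.34,\,0.34)$.
\end{prop}

The next two theorems limit the effect of these positive correlations. They hold for all inclusion probabilities and all variables $y$.

\begin{theo}\label{th:var}
Under Brewer's method,
\begin{align}
\Var(\HT)&\le\min\Big(4,\ 2+\frac{16}d\Big)V_H,\label{varH}\\
\Var(\HT)&\le\sum_{k\in U}\pi_k\Big(\check y_k-\frac{t_y}n\Big)^2.\label{varM}
\end{align}
\end{theo}

The right-hand side of \eqref{varM} is the variance under multinomial sampling. The same comparison is known for Rao-Sampford sampling \citep{gab81}, which covers the case $n=2$, for rejective sampling \citep{qua08} and for pivotal sampling \citep{charui16}.

\begin{theo}\label{th:exp}
Under Brewer's method, for all $\epsilon>0$,
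\begin{equation}\label{bern}
\Pr(\HT-t_y\ge N\epsilon)\le\exp\Big(-\frac{N^2\epsilon^2}{8V_H+10MN\epsilon}\Big).
\end{equation}
\end{theo}

Changing $y$ into $-y$ gives the same bound for the lower tail.

\subsection{Comparison with \citet{chager20}}

Theorem 4 of \citet{chager20} has the denominator $8n\max_k\check y_k^2$ in place of that in \eqref{bern}. We have
\[
V_H\le\sum_{k\in U}v_k\check y_k^2\le d\max_k\check y_k^2\le n\max_k\check y_k^2,
\]
and each of these steps can lose an arbitrarily large factor. The first does so when $y$ is nearly proportional to $\pi$, which is the purpose of unequal probability sampling. The second does so when $y$ is supported on a small domain, and the third when the sampling fraction is near $1$. The earlier bound can still be the smaller one for very large deviations, because of the term $10MN\epsilon$.

\subsection{Comparison with \citet{bercle19}}

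In the form quoted by \citet{chager20}, the inequality of \citet{bercle19} for NA designs has a prefactor $2$ and the variance term $8(N-n)\max_k(y_k^2/\pi_k)$. This term is at least $8\sum_k(1-\pi_k)y_k^2/\pi_k\ge8V_H$. Brewer's method thus enjoys a variance term at least as good without being NA. The constant in our linear term is larger than theirs.

\section{The asymptotic variance}\label{sec:asy}

\begin{theo}\label{th:formula}
Under $(H_1)$, there is a constant $C$, depending only on $\eta$, such that for every population and every $y$,
\[
|\Var(\HT)-V_B|\le C\,V_H/\sqrt n .
\]
\end{theo}

The endpoints $V(0)$ and $V(1)$ are the asymptotic variances of Pareto sampling and of sequential Poisson sampling \citep{ros97}. Brewer's method passes through all the intermediate values as $\lambda_t$ decreases from $1$ to $0$, and averages them.

To estimate $V_B$, define $\hat\mu(\lambda)$ and $\hat V(\lambda)$ as in \eqref{mu}, replacing each $\sum_{k\in U}v_k$ by $\sum_{k\in S}(1-\pi_k)$ and $\mu$ by $\hat\mu$. Then $\hat V(0)$ is H\'ajek's variance estimator, and we put $\hat V_B=\int_0^1\hat V(\lambda)\,\mathrm d\lambda$.

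\begin{theo}\label{th:clt}
Under $(H_1)$ and $(H_2)$,
\[
(\HT-t_y)/V_B^{1/2}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.
\]
In addition, $\hat V_B/V_B\to1$ and $\hat V(0)/V_H\to1$ in probability.
\end{theo}

\subsection{Comparison with \citet{haj64}}

\begin{prop}\label{pr:ratio}
Let $\pi_{\max}=\max_k\pi_k$.
\begin{itemize}
\item[(i)] $V_H\le V_B\le\big\{1+(1-\sqrt{1-\pi_{\max}})^2\big\}V_H$.
\item[(ii)] $V_B=V_H$ if and only if $\check y$ has the same mean in all classes of units sharing a value of $\pi_k$.
\item[(iii)] Let $j\ge2$ be an integer and $N$ a multiple of $j^3$. Give $N/j$ units the probability $1-j^{-2}$ and the others $j^{-2}$. If $\check y_k$ is a non-constant function of $\pi_k$, for instance if $y_k\equiv1$, then $V_B/V_H=c_j$ depends only on $j$, and $c_j\to2$ as $j\to\infty$.
\end{itemize}
\end{prop}

By (i), $V_B$ exceeds $V_H$ by less than $1.2\%$ if $\pi_{\max}\le0.2$, and by less than $9\%$ if $\pi_{\max}\le0.5$. The discrepancy is therefore easy to miss in simulations. It matters when large and small inclusion probabilities coexist. If $y_k\equiv1$, a quarter of the units have $\pi_k=0.9$ and the rest have $\pi_k=0.1$, then \eqref{theta} below gives $V_B/V_H\approx1.22$.

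\subsection{Applications of Theorems \ref{th:formula} and \ref{th:clt}}

\begin{cor}\label{cor}
The following hold for Brewer's method.
\begin{itemize}
\item[(i)] With the supremum taken over all populations, inclusion probabilities and variables,
\[
\lim_{d_0\to\infty}\ \sup_{d\ge d_0}\ \frac{\Var(\HT)}{V_H}=2 .
\]
\item[(ii)] Under $(H_1)$ and $(H_2)$, for $q>0$, the interval $\HT\pm q\hat V_B^{1/2}$ has coverage $2\Phi(q)-1+o(1)$, where $\Phi$ is the standard normal distribution function. The interval $\HT\pm q\hat V(0)^{1/2}$ has coverage $2\Phi(q\sqrt{V_H/V_B})-1+o(1)$.
\item[(iii)] Consider the populations of Proposition \ref{pr:ratio}(iii), with $j$ fixed and large enough, and let $N\to\infty$. Then Brewer's method stays bounded away, in total variation, from all designs that have the same inclusion probabilities and satisfy the Sen-Yates-Grundy conditions.
\end{itemize}
\end{cor}

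For $q=1.96$, the infimum of the limiting coverage of H\'ajek's interval is $2\Phi(1.96/\sqrt2)-1\approx0.834$. Part (iii) shows that Proposition \ref{pr:NA} is not a small-sample accident: in general, Brewer's method cannot be approximated by rejective sampling or by any other NA design with the same inclusion probabilities.

\section{Conclusion}\label{sec:conc}

Brewer's method is neither NA nor asymptotically equivalent to rejective sampling. Its variance and tails are still controlled by H\'ajek's variance, with a sharp asymptotic loss of $2$ in the variance, and valid intervals are obtained by replacing $\hat V(0)$ with $\hat V_B$.

Two questions remain. We have not decided whether $\Var(\HT)\le2V_H$ in every finite population, that is, whether the term $16/d$ in \eqref{varH} can be removed. We have also not identified the asymptotic variance when $(H_1)$ fails, although Theorems \ref{th:var} and \ref{th:exp} continue to apply.

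\appendix
\section{Proofs}

We write $\sigma_t^2=E_{t-1}\{\xi_t(z)^2\}$, so that $\Var(\HT)=E\sum_t\sigma_t^2$. We use the three martingales
\[
W_t=\sum_{k\in U}w_k(t),\qquad B_t=\sum_{k\in U}w_k(t)z_k,\qquad Q_t=\sum_{k\in U}w_k(t)z_k^2 .
\]
They satisfy $W_0=d$, $W_n=r$, $B_0=0$ and $Q_0=V_H$.

\subsection{Proof of Theorem \ref{th:budget}}

\emph{One step.} Let $E_q$ denote expectation for the probability $q_k=p_kb_k/\beta_t$ on $U(t)$, and put $f_k=\beta_t/b_k-1$. Then
\[
E_qf=0,\qquad E_qf^2=\beta_tD_t-1,\qquad \bar a_t=E_qa+\Cov_q(f,a).
\]
By the Cauchy-Schwarz inequality,
\[
E_q(a-\bar a_t)^2=\Var_q(a)+\Cov_q(f,a)^2\le\beta_tD_t\Var_q(a)\le\beta_tD_t\,E_qa^2 .
\]
Hence \eqref{cov} gives, for every $t\le n$,
\begin{equation}\label{onestep}
E_{t-1}\{\xi_t(a)^2\}\le\beta_t\sum_{k\in U(t)}p_kb_ka_k^2 .
\end{equation}
For $t<n$ we have $R_t\ge2$, and the first assertion follows from \eqref{pb}. For $t=n$ all $b_k$ equal $1$ and $p_k=\pi_k(n-1)$, so
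\[
E_{n-1}\{\xi_n(a)^2\}=\sum_{k<l}p_kp_l(a_k-a_l)^2\le2\sum_kp_k(1-p_k)a_k^2=\omega_n\sum_kw_k(n-1)a_k^2 .
\]
Since $\beta_tD_t\ge1$, we also have $\tau_t\le\beta_t/R_t\le\omega_t$.

\medskip\noindent\emph{A bound on $\beta_t$.} Fix a complete path and put $\rho=\max(r,1)$. Let $t<n$ and $m=m_t\ge2$. We claim that
\begin{equation}\label{beta}
\beta_t\le\min(1,\,2\rho/m).
\end{equation}
The bound $1$ is clear. The units outside $S$ have total $p$-mass $x=r/R_t\le\rho/m$, and contribute at most $x$ to $\beta_t$. The other $m$ units of $U(t)$ have total mass $1-x$. The function
\[
p\longmapsto\frac{p(1-mp)}{1-p}=p-(m-1)\frac{p^2}{1-p}
\]
is concave on $[0,1)$. By Jensen's inequality, these $m$ units contribute at most
\[
\frac{mx(1-x)}{m-1+x}\le\frac m{m-1}\,x(1-x).
\]
The right-hand side is at most $x$ if $x\ge1/m$. It is at most $1/m$ if $x\le1/m$, because $x(1-x)$ increases on $[0,1/2]$. In both cases it is at most $\rho/m$, which proves \eqref{beta}.

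\medskip\noindent\emph{Summation.} Let $j=\lfloor\rho\rfloor$. By \eqref{r}, $R_t\ge\max(m_t,\rho)$. We treat separately $m_t=1$, $2\le m_t\le j$, $m_t=j+1$ and $m_t\ge j+2$, using $\beta_t\le2\rho/m_t$ only in the last range. Since $\sum_{m\ge j+2}1/\{m(m-1)\}=1/(j+1)$, we get
\[
\sum_{t=1}^n\omega_t\le\frac2\rho+\frac{j-1}{\rho-1}+\frac1j+\frac{2\rho}{j+1},
\]
where the second term is absent if $j=1$. The right-hand side is convex in $\rho\in[j,j+1]$. At $\rho=j+1$ it equals $3+2/(j+1)\le4$. At $\rho=j$ it equals $4$ if $j=1$, and $3+(j+3)/\{j(j+1)\}<4$ if $j\ge2$. \qed

\subsection{Proof of Proposition \ref{pr:NA}}

Take $\pi_1=\pi_2=1-\epsilon$, and give the other $n$ units the probability $c=(n-2+2\epsilon)/n$. Let $\epsilon\to0$ with $n\ge3$ fixed, so that $c$ tends to a limit in $(0,1)$. At the first draw, units $1$ and $2$ have weights of order $1/\epsilon$, while the other weights have finite positive limits. Hence $\Pr(J_1\notin\{1,2\})/\epsilon$ has a positive limit.

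On this event, $\pi_1(1)=\pi_2(1)\le(n-1)/(n-c)$, which is bounded away from $1$. At later steps, as long as neither unit has been drawn, $b_1=b_2\ge1-\pi_1(1)$. Their weights $p_k/b_k$ are therefore bounded, whereas every other remaining unit has $p_k/b_k\ge c/n$. Each later draw thus avoids $\{1,2\}$ with probability bounded away from $0$. For some $c'>0$ and all small $\epsilon$,
\[
\Cov(I_1,I_2)=\Pr(1\notin S,\,2\notin S)-\epsilon^2\ge c'\epsilon-\epsilon^2>0 .
\]
In the numerical example, the three successive conditional probabilities of avoiding $\{1,2\}$ are approximately $0.0102$, $0.1408$ and $0.1466$. Their product exceeds $2\times10^{-4}$, while $\epsilon^2=10^{-4}$. \qed

\subsection{Proof of Theorem \ref{th:var}}

In \eqref{cov}, use $b_k\le1$ and then the fact that the mean minimizes the mean squared deviation. This gives $\sigma_t^2\le\tau_t\sum_{k\in U}\pi_k(\check y_k-t_y/n)^2$. By \eqref{clock}, $E\sum_t\tau_t=1$, and \eqref{varM} follows.

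Since $Q$ is a non-negative martingale and $\omega_t$ is $\mathcal F_{t-1}$-measurable, Theorem \ref{th:budget} gives
\[
\Var(\HT)\le\sum_tE(\omega_tQ_{t-1})=E\Big(Q_n\sum_t\omega_t\Big)\le4V_H .
\]
This proves \eqref{varH} for $d\le8$. Suppose now that $d>8$, so that $R_t\ge r>4$. By \eqref{onestep} and \eqref{pb},
\begin{equation}\label{WQ}
\sigma_t^2\le\frac{W_{t-1}Q_{t-1}}{(R_t-1)^2},\qquad t=1,\dots,n.
\end{equation}

We show that $WQ$ is almost a submartingale. We have $W_t-W_{t-1}=-\xi_t(\pi)$, where $\pi=(\pi_k)_{k\in U}$, and $w_k(t)-w_k(t-1)=-\pi_k\delta_k(t)$. For $k\in U(t)$, \eqref{cov} gives
\[
E_{t-1}\{\delta_k(t)\xi_t(\pi)\}=\frac1{D_t}\Big\{p_kb_k(\pi_k-\bar\pi_t)-p_k\sum_{l\in U(t)}p_lb_l(\pi_l-\bar\pi_t)\Big\}.
\]
The last sum is non-positive, because $b_l$ is a non-increasing function of $\pi_l$. Also,
\[
\bar\pi_t-\pi_k=\sum_{l\ne k}p_l(\pi_l-\pi_k)\le(1-p_k)(1-\pi_k),
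\]
and $p_kb_k(1-p_k)=w_k(t-1)/R_t$. Therefore
\[
\pi_kE_{t-1}\{\delta_k(t)\xi_t(\pi)\}\ge-v_k\tau_tw_k(t-1)\ge-\tfrac14\tau_tw_k(t-1).
\]
Multiplying by $z_k^2$ and summing over $k$,
\[
E_{t-1}(W_tQ_t)-W_{t-1}Q_{t-1}\ge-\tfrac14\tau_tQ_{t-1}.
\]
We add these inequalities from step $t$ to step $n$. Since $W_n=r$ and $\sum_i\tau_i\le4$,
\[
W_{t-1}Q_{t-1}\le E_{t-1}\Big\{Q_n\Big(r+\frac14\sum_{i\ge t}\tau_i\Big)\Big\}\le E_{t-1}\{(r+1)Q_n\}.
\]
As $R_t$ is $\mathcal F_{t-1}$-measurable, \eqref{WQ} yields
\[
\Var(\HT)\le E\Big\{Q_n(r+1)\sum_t(R_t-1)^{-2}\Big\}.
\]
By \eqref{r},
\[
\sum_t(R_t-1)^{-2}\le\int_0^\infty\{\max(x,r)-1\}^{-2}\,\mathrm dx=\frac{2r-1}{(r-1)^2}.
\]
Finally, for $r\ge4$,
\[
\frac{(r+1)(2r-1)}{(r-1)^2}=2+\frac5{r-1}+\frac2{(r-1)^2}\le2+\frac8r\le2+\frac{16}d .
\]
Since $EQ_n=V_H$, this proves \eqref{varH}. \qed

\subsection{Proof of Theorem \ref{th:exp}}

We modify the exponential supermartingale of \citet{fre75} by a term which pays for the remaining draws. Put $u=N\epsilon$ and
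\[
A=4(V_H+Mu),\quad x=\frac u{A+2Mu/3},\quad \kappa=\frac{x^2}{2(1-2Mx/3)}=\frac{xu}{2A},\quad s=x-4M\kappa .
\]
Then $Mx\le3/14$ and $s\ge x/2>0$. By Theorem \ref{th:budget}, $K_t=4-\sum_{i\le t}\omega_i$ lies in $[0,4]$, and it is $\mathcal F_{t-1}$-measurable. Define
\[
Y_t=\exp\Big\{s\sum_{i\le t}\xi_i(z)+\kappa K_tQ_t\Big\}.
\]
Then
\[
\log(Y_t/Y_{t-1})=\xi_t(a)-\kappa\omega_tQ_{t-1},\qquad a_k=sz_k-\kappa K_t\pi_kz_k^2 .
\]
The vector $a$ is $\mathcal F_{t-1}$-measurable, and $|a_k|\le(s+4M\kappa)|z_k|=x|z_k|$. Thus $|\xi_t(a)|\le2Mx$ and, by Theorem \ref{th:budget}, $E_{t-1}\{\xi_t(a)^2\}\le x^2\omega_tQ_{t-1}$.

A centred variable $\xi$ with $|\xi|\le\ell<3$ satisfies $\log Ee^\xi\le E\xi^2/\{2(1-\ell/3)\}$, because $i!\ge2\cdot3^{i-2}$ for $i\ge2$. Hence $E_{t-1}Y_t\le Y_{t-1}$, and
\[
Ee^{s(\HT-t_y)}\le EY_n\le Y_0=e^{4\kappa V_H}.
\]
By Markov's inequality,
\[
\log\Pr(\HT-t_y\ge u)\le-su+4\kappa V_H=-xu+\kappa A=-\frac{u^2}{8V_H+28Mu/3},
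\]
which implies \eqref{bern}. \qed

\subsection{Proofs of Theorems \ref{th:formula} and \ref{th:clt}}

\subsubsection{Preliminary results}

The statements are unaffected by an affine change of $\check y$. We may therefore assume $\check y=z$ and $V_H=1$, so that $V(\lambda)=1+d\mu(\lambda)^2$. The letter $C$ denotes constants depending only on $\eta$, and $\|\cdot\|_2$ is the $L^2$ norm. Products of vectors are taken componentwise. By $(H_1)$,
\begin{equation}\label{basic}
R_t\ge r\ge\eta n,\qquad \eta n\le d\le n,\qquad \tau_t,\Delta_t\le\frac1{\eta n},\qquad \sum_k\pi_kz_k^2\le\frac1\eta .
\end{equation}
Both $\bar z_t$ and $\mu(\lambda)$ are averages of $z$ with weights at most $\pi_k/(\eta n)$. Under the weights defining $\mu(\lambda)$, the derivative $\mu'(\lambda)$ is the covariance of $z_k$ and $\pi_k/(1-\lambda\pi_k)\in[0,1/\eta]$. The Cauchy-Schwarz inequality then gives the deterministic bounds
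\begin{equation}\label{small}
|\bar z_t|,\ |\mu(\lambda)|,\ |\mu'(\lambda)|\le C/\sqrt n,\qquad V(\lambda),\ |V'(\lambda)|\le C .
\end{equation}
For a deterministic vector $a$, Theorem \ref{th:var} and the martingale property imply
\begin{equation}\label{lin}
\Big\|\sum_ka_k\{\pi_k(t)-\pi_k\}\Big\|_2\le2\Big(\sum_kv_ka_k^2\Big)^{1/2},\qquad 0\le t\le n.
\end{equation}

\begin{lemma}\label{le:mean}
We have $\|\bar z_t-\mu(\lambda_t)\|_2\le C/n$ for all $t$, and $\|\sup_\lambda|\hat\mu(\lambda)-\mu(\lambda)|\,\|_2\le C/n$.
\end{lemma}

\begin{proof}
Let $G_t(a,\lambda)=\sum_ka_k\{\pi_k(t)-\pi_k\}/(1-\lambda\pi_k)$. Expand the denominator in a geometric series, and apply \eqref{lin} and Doob's $L^2$ inequality to each term. This gives
\begin{equation}\label{G}
\Big\|\sup_{t,\lambda}|G_t(a,\lambda)|\Big\|_2\le4\sum_{i\ge0}\Big(\sum_kv_k\pi_k^{2i}a_k^2\Big)^{1/2}\le\frac4\eta\Big(\sum_kv_ka_k^2\Big)^{1/2}.
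\end{equation}
By definition, $\sum_kv_k\{z_k-\mu(\lambda)\}/(1-\lambda\pi_k)=0$ for every $\lambda$. Since $\pi_k\ind\{k\in U(t)\}=w_k(t-1)/(1-\lambda_t\pi_k)$, it follows that
\[
R_t\{\bar z_t-\mu(\lambda_t)\}=-G_{t-1}(\pi z,\lambda_t)+\mu(\lambda_t)G_{t-1}(\pi,\lambda_t).
\]
In the same way,
\[
\Big(\sum_{k\in S}\frac{1-\pi_k}{1-\lambda\pi_k}\Big)\{\hat\mu(\lambda)-\mu(\lambda)\}=G_n((1-\pi)z,\lambda)-\mu(\lambda)G_n(1-\pi,\lambda).
\]
The factors on the left are at least $r\ge\eta n$. By \eqref{small} and \eqref{G}, the suprema of the absolute values of the right-hand sides have $L^2$ norm at most $C$.
\end{proof}

\begin{lemma}\label{le:qv}
$E\big|\sum_t\sigma_t^2-V_B-\sum_t\tau_t(Q_{t-1}-1)\big|\le C/\sqrt n$.
\end{lemma}

\begin{proof}
For $k\in U(t)$ we have $\pi_kb_k=w_k(t-1)+\pi_kb_kp_k$. Hence, by \eqref{cov},
\[
\frac{\sigma_t^2}{\tau_t}=Q_{t-1}-2\bar z_tB_{t-1}+\bar z_t^2W_{t-1}+\sum_{k\in U(t)}\pi_kb_kp_k(z_k-\bar z_t)^2 .
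\]
The last sum is at most $C/n$ by \eqref{basic}. By \eqref{lin}, $\|B_{t-1}\|_2\le2$ and $\|W_{t-1}-d\|_2\le2\sqrt n$. Moreover, $0\le W_{t-1}\le n$ and
\[
\bar z_t^2W_{t-1}-d\mu(\lambda_t)^2=\{\bar z_t^2-\mu(\lambda_t)^2\}W_{t-1}+\mu(\lambda_t)^2(W_{t-1}-d).
\]
Using \eqref{small} and Lemma \ref{le:mean}, we obtain
\[
\sigma_t^2=\tau_t\{Q_{t-1}-1+V(\lambda_t)+e_t\},\qquad E|e_t|\le C/\sqrt n .
\]
Since $\tau_t\le1/(\eta n)$, we have $E|\sum_t\tau_te_t|\le C/\sqrt n$. Next, $\sum_t(\tau_t-\Delta_t)V(\lambda_t)$ is a sum of $n$ martingale differences bounded by $C/n$, so its $L^2$ norm is at most $C/\sqrt n$. Finally, $\sum_t\Delta_tV(\lambda_t)$ is a Riemann sum on $[0,1]$ with mesh at most $1/(\eta n)$. By \eqref{small}, it differs from $V_B$ by at most $C/n$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:formula}}

By Lemma \ref{le:qv}, it suffices to bound
\[
E\sum_t\tau_t(Q_{t-1}-1)=E\sum_t\Delta_t(Q_{t-1}-1).
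\]
As $\Delta_t$ is $\mathcal F_t$-measurable and $\sum_t\Delta_t=1$, we have $E\sum_t\Delta_t(Q_t-1)=E(Q_n-1)=0$. By \eqref{delta}, $E_{t-1}|\delta_k(t)|=2p_k(1-p_k)/D_t\le2/(\eta n)$, so $E|Q_t-Q_{t-1}|\le C/n$ by \eqref{basic}. Hence
\[
\Big|E\sum_t\Delta_t(Q_{t-1}-1)\Big|\le\frac1{\eta n}\sum_tE|Q_t-Q_{t-1}|\le\frac Cn ,
\]
which completes the proof. \qed

\subsubsection{Proof of Theorem \ref{th:clt}}

We use the martingale central limit theorem \citep[Theorem 35.12]{bil95}: if a martingale difference array satisfies the Lindeberg condition, and the sum of its conditional variances tends to $1$ in probability, then its row sums are asymptotically standard normal. By Proposition \ref{pr:ratio}(i), proved independently below, $1\le V_B\le2$.

Fix $\epsilon>0$, and split the sum defining $Q_t$ according to whether $|z_k|\le\epsilon$. By \eqref{lin}, the first part has standard deviation at most $2\epsilon$. The second part is non-negative with mean $L(\epsilon)$. Therefore
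\begin{equation}\label{Q}
\max_tE|Q_t-1|\le2\epsilon+2L(\epsilon).
\end{equation}
Together with $(H_2)$, \eqref{basic} and Lemma \ref{le:qv}, this shows that $E|\sum_t\sigma_t^2-V_B|\to0$.

For large $n$, \eqref{small} gives $|\xi_t(z)|\le|z_{J_t}|+\epsilon$. Then
\[
\sum_tE\big[\xi_t(z)^2\ind\{|\xi_t(z)|>2\epsilon\}\big]\le4E\sum_{k\in S}z_k^2\ind\{|z_k|>\epsilon\}\le\frac4\eta L(\epsilon)\to0 .
\]
This is the Lindeberg condition, and asymptotic normality follows.

For the estimators, write
\[
\hat V(\lambda)=\sum_{k\in S}(1-\pi_k)z_k^2-2\hat\mu(\lambda)\sum_{k\in S}(1-\pi_k)z_k+\hat\mu(\lambda)^2r .
\]
The first sum tends to $1$ in probability, by the splitting used for \eqref{Q}. By \eqref{lin}, the second sum is $O_P(1)$ and $r=d+O_P(\sqrt n)$. Lemma \ref{le:mean} and \eqref{small} now give $\sup_\lambda|\hat V(\lambda)-V(\lambda)|\to0$ in probability, which implies both remaining assertions. \qed

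\subsection{Proof of Proposition \ref{pr:ratio}}

(i) The lower bound follows from \eqref{VB}. Let $E_v$ denote expectation for the weights $v_k/d$, and put $h_k=1/(1-\lambda\pi_k)$ and $\theta(\lambda)=1/E_vh$. Then $\mu(\lambda)-\mu(0)=\theta\Cov_v(z,h)$, so by the Cauchy-Schwarz inequality
\[
V(\lambda)\le V_H\{1+\theta^2\Var_v(h)\}=V_H\,\theta^2E_vh^2 .
\]
The derivative of $\lambda h_k$ with respect to $\lambda$ is $h_k^2$. Hence $\theta^2E_vh^2=\theta^2(\lambda/\theta)'=\theta-\lambda\theta'$. Integrating by parts,
\begin{equation}\label{theta}
\frac{V_B}{V_H}\le2\int_0^1\theta(\lambda)\,\mathrm d\lambda-\theta(1).
\end{equation}
If $\pi_k$ takes two values and $\check y_k$ is a function of $\pi_k$, the Cauchy-Schwarz step is an equality, and so is \eqref{theta}.

By Jensen's inequality, $\theta(\lambda)\le1-\lambda E_v\pi$. The right-hand side of \eqref{theta} is therefore at most $1+E_v(1-\pi)-\theta(1)$. Put $\eta=1-\pi_{\max}$. For $x\in[\eta,1]$ we have $x\le1+\eta-\eta/x$. Taking $x=1-\pi_k$ and averaging,
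\[
E_v(1-\pi)-\theta(1)\le1+\eta-\frac\eta{\theta(1)}-\theta(1)\le(1-\sqrt\eta)^2 .
\]

(ii) We have $V_B=V_H$ if and only if $\sum_kv_kz_k/(1-\lambda\pi_k)$ vanishes identically on $[0,1]$. The functions $\lambda\mapsto1/(1-\lambda a)$ are linearly independent for distinct $a$. So this happens exactly when $z$ sums to zero in each class, which is the stated condition.

(iii) Here \eqref{theta} is an equality and all $v_k$ are equal, so
\[
\frac1{\theta(\lambda)}=\frac{1/j}{1-\lambda(1-j^{-2})}+\frac{1-1/j}{1-\lambda j^{-2}} .
\]
Thus $0\le\theta\le1$ and $\theta(1)\le1/j$, while $\theta(\lambda)\to1$ as $j\to\infty$ for each $\lambda<1$. Dominated convergence gives $c_j\to2$. \qed

\subsection{Proof of Corollary \ref{cor}}

(i) The upper bound is \eqref{varH}. For the lower bound, take the populations of Proposition \ref{pr:ratio}(iii) with $j$ fixed and $N\to\infty$. Then $d\to\infty$, $(H_1)$ holds with $\eta=j^{-2}$, and Theorem \ref{th:formula} gives $\Var(\HT)/V_H\to c_j$. Now let $j\to\infty$.

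(ii) This follows from Theorem \ref{th:clt} and Slutsky's lemma, since $V_H/V_B\in[1/2,1]$.

(iii) Let $\check y$ be the indicator of the $N/j$ units with the larger probability, and put $T=(\HT-t_y)/(d/j)^{1/2}$. Under any design with these inclusion probabilities that satisfies the Sen-Yates-Grundy conditions, $ET^2\le1$.

Here $V_H=(1-1/j)d/j\to\infty$ and $M\le1$, so $(H_2)$ holds. Under Brewer's method, $T$ therefore converges in distribution to a centred normal variable $Z$ of variance $c_j(1-1/j)$, which exceeds $1$ for $j$ large. Choose $K$ such that $\gamma=E\min(Z^2,K)-1>0$. The statistic $\min(T^2,K)/K$ takes values in $[0,1]$, and its expectations under the two designs differ by at least $\gamma/K-o(1)$, uniformly over the competing design. The total variation distance is at least this large. \qed

\end{document}
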